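# A Sharp Threshold for Certifying Robust Safety of Incrementally Dissipative Infinite Networks with Unknown Models and Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the robust safety of infinite networks of incrementally dissipative subsystems can be certified from finitely many local samples. The subsystems evolve in discrete time on compact boxes and come in finitely many types. Their dynamics are unknown, with a known Lipschitz bound. Their storage decays by a factor $\lambda\in(0,1]$, and their supply rates sum to at most zero on each link. The topology is fixed and is known only to lie in a bounded-degree graph class $\mathcal G$ that is closed under subgraphs and has decidable membership. We define a number $b(\mathcal G)$ that measures how fast trees can branch inside $\mathcal G$, and prove that a sound and complete certification procedure exists if and only if $\lambda\, b(\mathcal G)\le1$. At and below this threshold, robust safety is equivalent to the existence of a barrier certificate of finite radius, which a finite data set detects. Above it, no algorithm separates robustly safe instances from unsafe ones, even given the exact model, and even when all finite networks contract at a common rate. For graphs of maximum degree $\Delta$, the criterion is $\lambda(\Delta-1)\le1$.

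## 1 Introduction

Infinite networks model interconnections whose size has no useful upper bound. Zaker, Nejati and Lavaei (2025) proposed to certify their safety through dissipativity, using subsystem data and no knowledge of the topology. The idea is attractive because supply rates can cancel along a link wherever that link is placed.

Their conditions are sufficient only, and they bound each supply rate by a constant before summing. For identical subsystems, the resulting certificate must therefore withstand every internal input, and cancellation plays no role. When the conditions fail, their algorithm collects more data and tries again. This raises a basic question: *if the network is safe with a margin, is there any procedure that must eventually certify it?*

For a single system on a compact set, the answer is yes (Fränzle 1999; Asarin and Bouajjani 2001; Ratschan 2018). One might expect the same for networks that are contractions uniformly in their size. We show that the answer depends on a competition between dissipation and geometry. The energy of the difference between two trajectories shrinks by a factor $\lambda$ per step, but a branching topology can funnel that energy toward one subsystem.

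**Key contribution.** We locate the exact boundary for incrementally dissipative subsystems with finitely many types, on every subgraph-closed class $\mathcal G$ of bounded-degree topologies (Theorem 5.1). It is given by the *Lipschitz branching number* $b(\mathcal G)$.

- If $\lambda b(\mathcal G)\le1$, a finite test on subsystem data detects every robustly safe instance. It produces a barrier certificate that protects each individual subsystem for all time. The test uses no storage function or supply rate, and it is an algorithm whenever membership in $\mathcal G$ is decidable.
- If $\lambda b(\mathcal G)>1$, separating robustly safe instances from unsafe ones is undecidable. No choice of basis functions, supply rates or sampling strategy can give a complete method.

The threshold is not the volume growth rate of the graphs (Section 6.3). We make no claim about running time below the threshold. The negative result is a worst-case statement in which the subsystem dimension is part of the input.

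**Previous studies on infinite networks.** Small-gain theorems give sufficient conditions for the stability of infinite networks (Dashkovskiy et al. 2019; Kawan et al. 2021). Dissipativity does so for finite ones (Willems 1972; Arcak et al. 2016). Verification for all network sizes is undecidable for general finite-state components (Apt and Kozen 1986), but such components need not be dissipative. Computational transitions at a tree threshold are known for approximate counting (Weitz 2006; Sly 2010). We know of no earlier threshold of this kind for safety certification.

Several tools below are borrowed. Restoring a weak signal by combining many copies goes back to von Neumann (1956), and related thresholds for noisy circuits appear in Evans and Schulman (1999). Our voting invariant is modeled on near-unanimity operations (Baker and Pixley 1975). Injective Lipschitz trees characterize non-supramenable groups (Kellerhals et al. 2013), and $b(\mathcal G)$ is a quantitative version of that notion. Benjamini and Schramm (1997) extract trees from expanding graphs. We need a variant for sets that change with time, and prove it with the rounding method of Beck and Fiala (1981).

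**Previous data-driven studies.** Aminzadeh et al. (2024) treat the safety of infinite networks with known topology by small-gain arguments. Zaker et al. (2026) stabilize infinite networks from noisy data. Alavi et al. (2026) certify finite networks of monotone subsystems with a known interconnection matrix. These works give sufficient conditions; see also the survey of Samari et al. (2026). Our results concern completeness and its limits.

## 2 Problem Description

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm or the size of a set. A *box* is a product of closed intervals with rational endpoints. In a graph, $N_L(S)$ is the set of vertices within distance $L$ of $S$. The complete rooted $m$-ary tree of depth $n$ is $T_{m,n}$. A map from this tree to a graph is *$L$-Lipschitz* if adjacent nodes go to vertices at distance at most $L$.

### 2.2 Infinite Networks

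Fix an integer $\Delta\ge2$. Each subsystem has $\Delta$ ports, whose signals lie in a box $D\subset\mathbb R^p$ containing $0$.

**Definition 2.1.** A *library* is a finite set of types $\tau$. Each type has a state box $X_\tau\subset\mathbb R^{n_\tau}$ and dynamics
$$x^+=f_\tau(x,d_1,\dots,d_\Delta),\qquad y_r=C_{\tau,r}\,x\quad(1\le r\le\Delta).$$
Here $f_\tau:X_\tau\times D^\Delta\to X_\tau$ is $\mathcal L$-Lipschitz in the maximum norm, and $C_{\tau,r}$ is a rational matrix with $C_{\tau,r}X_\tau\subseteq D$. Each type also has a nonempty initial set $X_{0,\tau}$ and an unsafe set $X_{a,\tau}$, both finite unions of boxes in $X_\tau$. The maps $f_\tau$ are unknown. Everything else, including the rational bound $\mathcal L$, is known.

**Definition 2.2.** A *topology class* $\mathcal G$ is a family of finite simple graphs of maximum degree at most $\Delta$. It contains the one-vertex graph and is closed under isomorphisms and subgraphs. A *network* over $\mathcal G$ consists of:

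- a finite or countably infinite graph whose finite subgraphs lie in $\mathcal G$;
- a type $\tau(i)$ for each vertex $i$;
- an assignment of the edges at each vertex to distinct ports.

If an edge joins port $r$ of $i$ to port $r'$ of $j$, then $d_{i,r}=y_{j,r'}$ and $d_{j,r'}=y_{i,r}$. Unused ports receive $0$. We write $X=\prod_iX_{\tau(i)}$ and $X_0=\prod_iX_{0,\tau(i)}$, and denote the resulting transition map by $F:X\to X$.

The graph, the types and the port assignment are unknown and constant in time. Unlike Zaker et al. (2025), who allow arbitrary interconnection maps, we use port-to-port links and a degree bound.

**Definition 2.3.** An *$\varepsilon$-trajectory* is a sequence $x(k)\in X$ with $\|x_i(k+1)-F(x(k))_i\|\le\varepsilon$ for all $i,k$. A library is *$\varepsilon$-safe* if, in every network over $\mathcal G$, every $\varepsilon$-trajectory starting in $X_0$ satisfies $x_i(k)\notin X_{a,\tau(i)}$ for all $i,k$. It is *safe* if it is $0$-safe, and *robustly safe* if it is $\varepsilon$-safe for some $\varepsilon>0$.

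Thus a single unsafe subsystem counts as a violation.

The *$R$-view* of a vertex $i$ is the finite network induced on $N_R(\{i\})$, with $i$ marked. It has at most $(\Delta+1)^R$ vertices, so there are finitely many $R$-views up to isomorphism. For $k\le R$, the state $F^k(x)_i$ is the same in the $R$-view as in the whole network.

**Definition 2.4.** A pair $(m,L)$ of positive integers is *realizable* in $\mathcal G$ if, for every $n$, there is an injective $L$-Lipschitz map from $T_{m,n}$ to some graph in $\mathcal G$. The *Lipschitz branching number* is
$$b(\mathcal G)=\sup\big(\{1\}\cup\{m^{1/L}:(m,L)\text{ is realizable}\}\big).$$

Let $v(r)$ be the largest size of a ball of radius $r$ in $\mathcal G$. This sequence is submultiplicative, so the growth rate $g(\mathcal G)=\lim_r v(r)^{1/r}$ exists. A realizable pair satisfies $m^n\le v(nL)$ for all $n$. Hence
$$1\le b(\mathcal G)\le g(\mathcal G)\le\Delta-1.\tag{2.1}$$

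## 3 Storage and Barrier Certificates

**Definition 3.1.** Let $\lambda\in(0,1]$. A library is *$\lambda$-dissipative* if there are norms $\|\cdot\|_\tau$ and a supply rate $s:\mathbb R^p\times\mathbb R^p\to\mathbb R$ such that
$$s(u,v)+s(v,u)\le0,\qquad s(0,v)\le0,\tag{3.1}$$
and, for all types, states and inputs,
$$\|f_\tau(x,d)-f_\tau(x',d')\|_\tau^2\le\lambda\|x-x'\|_\tau^2+\sum_{r=1}^\Delta s\big(d_r-d_r',\,C_{\tau,r}(x-x')\big).\tag{3.2}$$
After a common rescaling, we assume $\|e\|\le\|e\|_\tau\le\chi\|e\|$ for some $\chi\ge1$.

Condition (3.1) covers the scattering supply $|u|^2-|v|^2$, the passivity supply $v^\top Ju$ with $J$ skew-symmetric, and the diffusive supply $v^\top(u-v)$. Inequality (3.2) is incremental. Proposition 5.6 treats the non-incremental version.

Write $\|\cdot\|_i$ for $\|\cdot\|_{\tau(i)}$. Summing (3.2) over a finite network and applying (3.1) to each edge and each unused port gives
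$$\sum_i\|F(x)_i-F(x')_i\|_i^2\le\lambda\sum_i\|x_i-x_i'\|_i^2.\tag{3.3}$$

**Definition 3.2.** A *barrier certificate (BC) of radius $R$* assigns to each $R$-view a nonnegative Lipschitz function of the states in that view. Let $\mathbb B_i(x)$ denote the function assigned to the view of $i$. In every network, we require
$$\mathbb B_i(x)=0\ \text{ if }x\in X_0,\qquad\mathbb B_i(x)\ge1\ \text{ if }x_i\in X_{a,\tau(i)},\qquad\mathbb B_i(F(x))\le\tfrac12\mathbb B_i(x).$$

For any positive summable weights $\mu_i$, the sum $\sum_i\mu_i\mathbb B_i$ is then a network barrier certificate in the sense of Zaker et al. (2025).

**Proposition 3.3.** *A library with a BC of finite radius is robustly safe.*

**Proof.** The finitely many functions have a common Lipschitz constant $\mathcal L_B$. Along an $\varepsilon$-trajectory from $X_0$, we have $\mathbb B_i(x(k+1))\le\frac12\mathbb B_i(x(k))+\mathcal L_B\varepsilon$. Hence $\mathbb B_i(x(k))\le2\mathcal L_B\varepsilon$, which is less than $1$ for small $\varepsilon$. ∎

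**Running example.** Let $\Delta=2$, and take one type with $X_\tau=[-1,1]^2$, $D=[-1,1]$ and
$$f_\tau(x,d)=\operatorname{sat}\big(0.6(d_1+d_2),\ 0.6(d_1-d_2)\big).$$
Here $\operatorname{sat}$ clips each coordinate to $[-1,1]$, and $y_r$ is the $r$-th coordinate of $x$. Let $X_{0,\tau}=[-0.1,0.1]^2$ and $X_{a,\tau}=[0.9,1]\times[-1,1]$. This library is $0.72$-dissipative, with the Euclidean norm and $s(u,v)=0.72(u^2-v^2)$. □

## 4 Data-Driven Construction of Barrier Certificates

Let $\theta>0$ be rational. A *data set of mesh $\theta$* contains, for each type, finitely many rational triples $(x^z,d^z,\hat f^z)$ with $\|\hat f^z-f_\tau(x^z,d^z)\|\le\theta$. Every point of $X_\tau\times D^\Delta$ must lie within $\theta$ of some $(x^z,d^z)$.

A sequence $x(k)\in X$, with inputs $d_i(k)$ given by the interconnection, is *data-consistent* if for all $i,k$ some sample of type $\tau(i)$ satisfies
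$$\|(x_i(k),d_i(k))-(x^z,d^z)\|\le\theta,\qquad\|x_i(k+1)-\hat f^z\|\le(\mathcal L+1)\theta.\tag{4.1}$$
By the Lipschitz bound, every true trajectory is data-consistent. Conversely, every data-consistent sequence is a $2(\mathcal L+1)\theta$-trajectory.

**Definition 4.1.** A data set *passes at radius $R\ge1$* if both conditions below hold in every network over $\mathcal G$ with at most $(\Delta+1)^R$ vertices.

- **(T1)** No data-consistent sequence starting in $X_0$ has an unsafe subsystem at a time $k<R$.
- **(T2)** No data-consistent sequence, wherever it starts in $X$, has an unsafe subsystem at time $R$.

Once the network, the samples in (4.1) and the relevant boxes are chosen, a violation is a feasible system of rational linear inequalities. There are finitely many choices. The test is therefore decidable whenever membership in $\mathcal G$ is.

**Proposition 4.2.** *If some data set passes at radius $R$, then the library has a BC of radius $R$. No dissipativity is needed.*

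**Proof.** Let $Y_\tau$ be the set of all states $F^k(x)_i$ with $\tau(i)=\tau$, over all networks, where either $k<R$ and $x\in X_0$, or $k=R$ and $x\in X$. Each such state can be computed in an $R$-view. Hence $Y_\tau$ is a finite union of continuous images of compact sets. By (T1) and (T2), it is disjoint from $X_{a,\tau}$.

Choose a Lipschitz function $\psi_\tau\ge0$ that vanishes on $Y_\tau$ and is at least $1$ on $X_{a,\tau}$. Put
$$\mathbb B_i(x)=\sum_{k=0}^{R-1}2^k\,\psi_{\tau(i)}\big(F^k(x)_i\big).$$
The first two conditions of Definition 3.2 are immediate. The third follows by shifting the index, since $\psi_{\tau(i)}(F^R(x)_i)=0$ for all $x$. ∎

> **Algorithm 1.** For $R=1,2,\dots$, collect a data set of mesh $1/R$. If it passes at radius $R$, stop and report that the library is safe.

More generally, a *certification procedure* is any algorithm that receives the known part of a library and may request values of $f_\tau$ at rational points, to any rational accuracy. For given $\mathcal G$ and $\lambda$, it is *sound* if every $\lambda$-dissipative library on which it stops is safe. It is *complete* if it stops on every robustly safe $\lambda$-dissipative library.

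## 5 Safety Certificates across Infinite Networks

**Theorem 5.1.** *Let $\mathcal G$ be a topology class and let $\lambda\in(0,1]$.*

**(i)** *Suppose $\lambda b(\mathcal G)\le1$. For a $\lambda$-dissipative library, the following are equivalent:*

- *(a) it is robustly safe;*
- *(b) it has a BC of finite radius;*
- *(c) some data set passes at some radius.*

*More precisely, if it is $\varepsilon$-safe with $\varepsilon>0$, there is an $R_0$ such that every data set of mesh*
$$\theta\le\frac{\varepsilon}{8\chi(\mathcal L+1)}\tag{5.1}$$
*passes at every radius $R\ge R_0$.*

**(ii)** *Suppose $\lambda b(\mathcal G)>1$. From any two-counter machine, one can compute a rational $\varepsilon>0$ and a $\lambda$-dissipative library with rational piecewise affine dynamics, with the following properties. If the machine does not halt, the library is $\varepsilon$-safe. If it halts, some finite network over $\mathcal G$ has an unperturbed trajectory from $X_0$ on which a subsystem becomes unsafe.*

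**(iii)** *If membership in $\mathcal G$ is decidable, a sound and complete certification procedure exists if and only if $\lambda b(\mathcal G)\le1$. In that case Algorithm 1 is one.*

For fixed boxes, a grid satisfying (5.1) has $O\big((\chi(\mathcal L+1)/\varepsilon)^{n_\tau+\Delta p}\big)$ points per type. This bound does not depend on the network size or on the distance to the threshold.

We first prove a combinatorial lemma, and then treat the two sides of the threshold.

### 5.1 Extracting an Injective Tree

The following rounding lemma is a form of the theorem of Beck and Fiala (1981).

**Lemma 5.2.** *Let $A$ be a nonnegative matrix with $N$ columns, each summing to at most $\gamma>0$. For every $\zeta\in[0,1]^N$, there is $\xi\in\{0,1\}^N$ with $\|A(\xi-\zeta)\|\le\gamma$.*

**Proof.** Start at $\zeta$. Call a row heavy if its entries in the currently fractional coordinates sum to more than $\gamma$. As long as fractional coordinates remain, they outnumber the heavy rows. We can therefore move them, keeping the values of the heavy rows fixed, until another coordinate reaches $0$ or $1$. Repeat this step. Once a row is no longer heavy, its value changes by at most $\gamma$ in total. ∎

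**Lemma 5.3.** *Let $m\ge128$, and let $\varphi$ be a map on the nodes of $T_{m,n}$ that is injective on each level. Then $T_{m,n}$ contains a copy of $T_{\lfloor m/32\rfloor,n}$, with the same root, on which $\varphi$ is injective.*

**Proof.** Put $w=4/m$. Let $I_t(u)$ be the image under $\varphi$ of the descendants of $u$ exactly $t$ levels below it. This set is empty beyond depth $n$, and $I_0(u)=\{\varphi(u)\}$. For nodes $u,v$ on the same level, define
$$\kappa(u,v)=\sum_{0\le a<t}8^{-a}w^t\,|I_a(u)\cap I_t(v)|.$$
For fixed $t$, the sets $I_t(v)$ are disjoint as $v$ ranges over a level. Therefore
$$\sum_v\kappa(u,v)\le\sum_{a\ge0}\Big(\frac m8\Big)^a\frac{w^{a+1}}{1-w}=\frac{2w}{1-w}\le3w.\tag{5.2}$$

We choose the levels $S_0,S_1,\dots,S_n$ of the subtree in order. Put
$$U_j=\varphi(S_0\cup\dots\cup S_{j-1}),\qquad\Phi_j(v)=\sum_{t\ge0}w^t\,|U_j\cap I_t(v)|.$$
We maintain the invariant
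$$\Phi_j(v)+\sum_{u\in S_j}\kappa(u,v)<1\qquad(v\in S_j).\tag{5.3}$$
The term $t=0$ of $\Phi_j$ then shows that $\varphi(v)\notin U_j$, which gives injectivity. For $S_0=\{\text{root}\}$, the invariant follows from (5.2).

Suppose (5.3) holds for some $j<n$. Let $E$ be the set of all children of nodes in $S_j$. For $v'\in E$, put
$$\Psi(v')=\Phi_{j+1}(v')+\frac18\sum_{u'\in E}\kappa(u',v').$$
The set $I_{t+1}(v)$ is the disjoint union of the sets $I_t(v')$ over the children $v'$ of $v$. Summing over the children of a fixed $v\in S_j$ therefore gives
$$w\sum_{v'}\Phi_{j+1}(v')\le\Phi_j(v)+\sum_{u\in S_j}\sum_{t\ge1}w^t|I_0(u)\cap I_t(v)|,$$
$$\frac w8\sum_{v'}\sum_{u'\in E}\kappa(u',v')=\sum_{u\in S_j}\sum_{1\le a<t}8^{-a}w^t|I_a(u)\cap I_t(v)|.$$
The two right-hand sides add up to the left-hand side of (5.3). Hence $\sum_{v'}\Psi(v')<m/4$. So at least $m/2$ children of each $v\in S_j$ belong to
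$$E'=\{v'\in E:\Psi(v')<1/2\}.$$

Form a matrix with columns indexed by $u'\in E'$ and two kinds of rows. For each $v'\in E'$, there is a row with entries $\kappa(u',v')$. For each $v\in S_j$, there is a row equal to $w$ on the children of $v$ and $0$ elsewhere. By (5.2), each column sums to at most $4w$.

Apply Lemma 5.2 to the constant vector $1/8$. We obtain a set $S\subseteq E'$ that contains at least $m/16-4\ge m/32$ children of every $v\in S_j$. Moreover,
$$\Phi_{j+1}(v')+\sum_{u'\in S}\kappa(u',v')\le\Psi(v')+4w<1\qquad(v'\in E').$$
Keep exactly $\lfloor m/32\rfloor$ children of each $v$ from $S$. Since $\kappa\ge0$, the resulting set $S_{j+1}$ satisfies (5.3). ∎

### 5.2 At and Below the Threshold

The next result says that small perturbations can steer every subsystem exactly onto a given trajectory, in a time that does not depend on the network.

**Proposition 5.4.** *Consider a $\lambda$-dissipative library with $\lambda b(\mathcal G)\le1$, and let $\varepsilon>0$. There is an $R_0$ with the following property. In every finite network over $\mathcal G$, for every $\frac{\varepsilon}{4\chi}$-trajectory $x(\cdot)$ and every $z_0\in X$, some $\varepsilon$-trajectory $z(\cdot)$ satisfies $z(0)=z_0$ and $z(R_0)=x(R_0)$.*

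**Proof.** Let $\Lambda\ge\varepsilon$ bound the diameter of each $X_\tau$ in its norm $\|\cdot\|_\tau$. Put
$$\eta=\frac{\varepsilon}{4\Lambda},\qquad\nu=(1-\eta)^2\lambda.$$
Then $1/\nu>b(\mathcal G)$, including in the critical case. We can thus choose $L$ so large that
$$m=\Big\lfloor\frac{\varepsilon^2}{4\Lambda^2\nu^L}\Big\rfloor\ge128,\qquad\lfloor m/32\rfloor>b(\mathcal G)^L.$$
The pair $(\lfloor m/32\rfloor,L)$ is not realizable. So there is an $n\ge1$ such that no graph in $\mathcal G$ receives an injective $L$-Lipschitz map from $T_{\lfloor m/32\rfloor,n}$. Set $R_0=nL$.

*Steering.* Define $H_k:X\to X$ one vertex at a time.

- If $\|F(z)_i-x_i(k+1)\|_i\le\varepsilon$, let $H_k(z)_i=x_i(k+1)$.
- Otherwise, obtain $H_k(z)_i$ by moving $F(z)_i$ a distance $\varepsilon/2$, measured in $\|\cdot\|_i$, along the segment toward $x_i(k+1)$.

The result lies in $X$ by convexity. The sequence $z(k+1)=H_k(z(k))$ with $z(0)=z_0$ is an $\varepsilon$-trajectory.

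Let $e_i=\|F(z)_i-F(x(k))_i\|_i\le\Lambda$, and note that $\|F(x(k))_i-x_i(k+1)\|_i\le\varepsilon/4$. The new error $\|H_k(z)_i-x_i(k+1)\|_i$ is zero in the first case. In the second case, it exceeds $\varepsilon/2$ and is at most
$$e_i+\varepsilon/4-\varepsilon/2\le(1-\eta)e_i.$$
Together with (3.3), this gives
$$\sum_i\|H_k(z)_i-x_i(k+1)\|_i^2\le\nu\sum_i\|z_i-x_i(k)\|_i^2\qquad(z\in X).\tag{5.4}$$

*Expansion.* Let $A_j=\{i:z_i(jL)\ne x_i(jL)\}$. Fix $1\le j\le n$ and $S\subseteq A_j$. At time $(j-1)L$, replace the states of $z$ outside $N_L(S)$ by those of $x$, and then apply the next $L$ steering maps.

Each $H_k(z)_i$ depends on $z$ only at $i$ and its neighbors. The replacement therefore leaves the states on $S$ at time $jL$ unchanged, and each of them has error greater than $\varepsilon/2$. Applying (5.4) $L$ times yields
$$\frac{\varepsilon^2}4|S|\le\nu^L\Lambda^2\,|N_L(S)\cap A_{j-1}|.$$
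Thus $|N_L(S)\cap A_{j-1}|\ge m|S|$ for every $S\subseteq A_j$. By Hall's theorem, each vertex of $A_j$ can be given $m$ vertices of $A_{j-1}$ within distance $L$, with no vertex given twice.

*Conclusion.* Suppose $A_n$ is nonempty. Following these assignments from one of its vertices produces an $L$-Lipschitz map of $T_{m,n}$ that is injective on each level. Lemma 5.3 then gives an injective $L$-Lipschitz map of $T_{\lfloor m/32\rfloor,n}$, contrary to the choice of $n$. Hence $A_n=\emptyset$. ∎

**Proof of Theorem 5.1(i).** Propositions 4.2 and 3.3 give (c)$\Rightarrow$(b)$\Rightarrow$(a).

Now let the library be $\varepsilon$-safe, take $R_0$ from Proposition 5.4, and let $R\ge R_0$. Under (5.1), every data-consistent sequence is an $\frac{\varepsilon}{4\chi}$-trajectory, so (T1) holds. For (T2), apply Proposition 5.4 to the last $R_0$ steps of the sequence, with any $z_0\in X_0$. The state at time $R$ is then the endpoint of an $\varepsilon$-trajectory from $X_0$, so it has no unsafe subsystem. ∎

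### 5.3 Above the Threshold

Assume $\lambda b(\mathcal G)>1$, and fix a realizable pair $(m,L)$ with $m\lambda^L>1$. Decreasing $\lambda$ slightly only strengthens (3.2), so we may take $\lambda$ rational.

We encode a configuration of a machine by the *arrival times* of four pulses. Averaging over a tree compensates for dissipation. The main difficulty is to prevent a false halting signal under every wiring, including wirings that mix different stages of the computation.

**Step 1: pulse patterns.** Consider an automaton with a finite state set $Q$ and four tokens on $\mathbb Z$: a head and pebbles $1,2,3$. At each step, it reads its state and the set of pebbles at the head's position. It then changes state and moves the head and each of those pebbles by at most one position. It starts in state $q_0$ with all tokens together. In a halting state $q_h\ne q_0$, nothing changes.

Such automata simulate two-counter machines. Pebble $3$ stays fixed, and the counters are the distances of pebbles $1$ and $2$ to its right. The head tests for zero at pebble $3$. It changes a counter by walking to the corresponding pebble, moving it and returning. We let the machine clear its counters before stopping, so that $q_h$ is entered only with all tokens together.

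Let $P=Q\sqcup\{1,2,3\}$. A *pattern* is a set $Z\subseteq P\times\mathbb Z$. An element $(q,t)$ with $q\in Q$ is an occurrence of the head. We identify the slice $Z_t=\{\pi:(\pi,t)\in Z\}$ with a vector in $\{0,1\}^P$.

Define $\rho(Z)$ as follows. At each position containing exactly one element of $Q$, apply the automaton's transition to the tokens there. Leave all other tokens in place, and take the union of the results. Then
$$\rho(Z)_t=\bar\rho(Z_{t-1},Z_t,Z_{t+1})$$
for a Boolean map $\bar\rho$ with $\bar\rho(0)=0$.

Call $Z$ *legal* if each token occurs at most once and, when all four occur, $Z$ is a translate of a configuration in the automaton's run. We use three facts.

- **(P1)** Subsets and translates of legal patterns are legal.
- **(P2)** A pattern is legal if all its subsets of size at most four are legal.
- **(P3)** If $Z$ is legal, then so is $\rho(Z)$.

The first is immediate. For (P2), legality of all pairs forces $|Z|\le4$. For (P3), the map $\rho$ neither creates nor destroys tokens in a legal pattern, and it performs one step of the run when all four are present.

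Extend $\bar\rho$ to $v\in[0,1]^{3|P|}$ by
$$\Gamma(v)=\sum_{\beta\in\{0,1\}^{3|P|}}\max\{0,\,1-10\|v-\beta\|\}\,\bar\rho(\beta).$$
At most one term is nonzero. Hence $\Gamma$ is piecewise affine, takes values in $[0,1]^P$, and is $10$-Lipschitz in the maximum norm. In particular,
$$|\Gamma(v)-\Gamma(v')|^2\le\ell\,|v-v'|^2,\qquad\ell=100|P|.$$

**Step 2: dissipative cells.** Choose $h\ge1$ with $(m\lambda^L)^h\ge3\ell/\lambda^3$, and put $K=hL$. A *cell* has registers $x^0,\dots,x^{K+2}\in[0,1]^P$ and output $y=(x^0,\dots,x^{K-1})$. It has $m$ inputs $u_1,\dots,u_m$, each in the same format as $y$.

There are two kinds of cell. A *source* starts with $x^0$ equal to the indicator of $\{q_0,1,2,3\}$ and all other registers zero. Its update is $x^+=0$. A *worker* starts at zero and has the update
$$(x^k)^+=\begin{cases}\frac1m\sum_{j=1}^mu_j^{k-1},&1\le k\le K,\ L\mid k,\\[2pt]u_1^{k-1},&1\le k\le K,\ L\nmid k,\end{cases}\tag{5.5}$$
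$$(x^{K+1})^+=x^K,\qquad(x^{K+2})^+=x^{K+1},\qquad(x^0)^+=\Gamma(x^{K+2},x^{K+1},x^K).$$

Define weights by $\omega_0=1$ and, for $1\le k\le K$,
$$\omega_k=m\lambda\,\omega_{k-1}\ \text{ if }L\mid k,\qquad\omega_k=\lambda\,\omega_{k-1}\ \text{ otherwise.}$$
Thus $\omega_K=(m\lambda^L)^h\ge3\ell/\lambda^3$. Set $\omega_{K+1}=2\ell/\lambda^2$ and $\omega_{K+2}=\ell/\lambda$, and let
$$V(x)=\sum_{k=0}^{K+2}\omega_k|x^k|^2,\qquad W(y)=\lambda\sum_{k=0}^{K-1}\omega_k|y^k|^2.$$
Writing $\delta$ for the difference between two evaluations, we claim that both kinds of cell satisfy
$$V(\delta x^+)\le\lambda V(\delta x)-W(\delta y)+\sum_{j=1}^mW(\delta u_j).\tag{5.6}$$

Indeed, $\lambda V(\delta x)-W(\delta y)=\lambda\sum_{k\ge K}\omega_k|\delta x^k|^2$, which settles the case of a source. For a worker, the Cauchy–Schwarz inequality bounds the contribution of registers $1,\dots,K$ to $V(\delta x^+)$ by $\sum_jW(\delta u_j)$. The other three registers contribute at most
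$$(\ell+\omega_{K+1})|\delta x^K|^2+(\ell+\omega_{K+2})|\delta x^{K+1}|^2+\ell\,|\delta x^{K+2}|^2.$$
These coefficients are at most $\lambda\omega_K$, $\lambda\omega_{K+1}$ and $\lambda\omega_{K+2}$, respectively. This proves (5.6).

**Step 3: the library.** Put $N=L(\Delta+1)^L$. A port signal consists of $N$ channels, each in the format of a cell output.

A type consists of between $1$ and $N$ cells, together with a partial matching of *senders* to *receivers*. The senders are the cell outputs and the incoming channels. The receivers are the cell inputs and the outgoing channels. No incoming channel may be matched to an outgoing channel, and unmatched receivers carry $0$. The library consists of all such types, of which there are finitely many.

The initial set of a type is the single point specified in Step 2. A state is unsafe if some cell has $x^0_\pi\ge1/2$ for all four $\pi\in\{q_h,1,2,3\}$.

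As the squared norm of a type, take the sum of $V$ over its cells. As the supply rate, take
$$s(u,v)=\sum_{a=1}^N\big(W(u_a)-W(v_a)\big),$$
where $a$ indexes channels. Then (3.1) holds. Every sender is used at most once, so summing (5.6) over the cells gives (3.2). The library is therefore $\lambda$-dissipative, and we may take $\mathcal L=10$.

In any network built from this library, each cell input is either identically zero or the output of one fixed cell.

**Step 4: legality under every wiring.** Put $\varepsilon=1/(20(K+1))$.

**Lemma 5.5.** *Consider any $\varepsilon$-trajectory from $X_0$, in any network built from this library. Extend all registers by zero to negative times. For every cell $c$ and every $T\ge0$, the pattern*
$$Y_c(T)=\{(\pi,t):t\le T,\ x^0_{c,\pi}(t)>\varepsilon\}$$
*is legal.*

**Proof.** For a source, $Y_c(T)$ is the starting configuration. For a worker, $Y_c(0)$ is empty. Assume the claim for all cells at time $T$, and fix a worker $c$.

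Trace (5.5) backward through $K$ steps. Of these steps, $h$ are averages, and each step adds an error of at most $\varepsilon$. With $M=m^h$, we obtain the componentwise bound
$$x_c^K(t)\le\frac1M\sum_{j=1}^Mx^0_{c_j}(t-K)+K\varepsilon\qquad(t\in\mathbb Z).\tag{5.7}$$
The cells $c_j$ need not be distinct, but they do not depend on $t$, because the topology is fixed. A term is replaced by zero if its backward path meets a zero input, or meets a source at a register other than $0$.

Define
$$Z=\{(\pi,t):t\le T,\ x^K_{c,\pi}(t)>4/5\}.$$
If $(\pi,t)\in Z$, then (5.7) shows that $(\pi,t-K)\in Y_{c_j}(T)$ for a fraction of the indices $j$ greater than
$$4/5-(K+1)\varepsilon=3/4.$$
Any four such sets of indices intersect. Hence every subset of $Z$ of size at most four has a translate contained in a single $Y_{c_j}(T)$. By the induction hypothesis, (P1) and (P2), the pattern $Z$ is legal.

Now let $(\pi,t+1)\in Y_c(T+1)$, so that $0\le t\le T$. Put
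$$v=\big(x_c^{K+2}(t),\,x_c^{K+1}(t),\,x_c^K(t)\big).$$
Since $x^0_{c,\pi}(t+1)>\varepsilon$, we have $\Gamma_\pi(v)>0$. Thus some Boolean vector $\beta$ satisfies $\|v-\beta\|<1/10$ and $\bar\rho_\pi(\beta)=1$.

The vector $v$ lies within $2\varepsilon\le1/20$ of $(x_c^K(t-2),x_c^K(t-1),x_c^K(t))$. Each entry of the latter vector is therefore above $0.85$ or below $0.15$, according as the corresponding entry of $\beta$ is $1$ or $0$. It follows that $\beta=(Z_{t-2},Z_{t-1},Z_t)$, and hence $(\pi,t-1)\in\rho(Z)$.

So $Y_c(T+1)$ is contained in a translate of $\rho(Z)$. It is legal by (P1) and (P3). ∎

**Proof of Theorem 5.1(ii).** The library and $\varepsilon$ are computable from the machine and the fixed constants $m,L,\lambda$.

Suppose the machine does not halt. An unsafe state would put all four tokens in some $Y_c(T)$, with the head in state $q_h$. Such a pattern is not legal. By Lemma 5.5, the library is $\varepsilon$-safe.

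Suppose instead that the automaton reaches $q_h$ after $n$ steps. Take an injective $L$-Lipschitz map of $T_{m,hn}$ into some $G\in\mathcal G$. Subdivide each tree edge into $L$ edges, and map it along a walk of $L$ steps in $G$, allowing pauses.

Charge each subdivision node to the original node at the lower end of its edge, and each original node to itself. Each original node is charged at most $L$ nodes, all mapped within distance $L$ of its image. By injectivity, each vertex of $G$ receives at most $L(\Delta+1)^L=N$ nodes.

Place a source at each leaf and a worker at every other node of the subdivided tree. Connect each child's output to its own input of the parent, using input $1$ at subdivision nodes. Each connection stays within a vertex or crosses one edge of $G$, and $N$ channels per port suffice. Give every unused vertex an unconnected worker. This is a finite network over $\mathcal G$ built from our library.

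Consider its unperturbed trajectory. Suppose register $0$ of every cell at height $jK$ above the leaves, viewed as a function of time, is the indicator of a pattern $Z$. For $1\le k\le K$, equation (5.5) shows that register $k$ at height $jK+k$ carries $Z$ delayed by $k$. Register $0$ at height $(j+1)K$ then carries $\rho(Z)$ delayed by $K+2$.

The leaves carry the starting configuration, and the root has height $nK$. The root therefore carries the halting configuration, whose four pulses coincide in time. At that time its subsystem is unsafe. ∎

**Proof of Theorem 5.1(iii).** If $\lambda b(\mathcal G)\le1$, Algorithm 1 is sound and complete by part (i).

If $\lambda b(\mathcal G)>1$, run a supposed sound and complete procedure on the library of part (ii), answering its queries from the explicit formulas. It would stop exactly when the machine does not halt. Running the machine in parallel would decide halting for two-counter machines, which is impossible (Minsky 1967). ∎

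The last argument still applies if the procedure is given the formulas, the storage functions, the supply rate and $\varepsilon$. It also shows that every recursively enumerable family of sound, algorithmically checkable certificates misses some robustly safe $\lambda$-dissipative library.

### 5.4 Non-Incremental Dissipativity

**Proposition 5.6.** *Consider libraries with $0\in X_\tau$ and $f_\tau(0,0)=0$, and require (3.2) only for $(x',d')=(0,0)$. If $\lambda g(\mathcal G)<1$, then (a), (b) and (c) of Theorem 5.1 remain equivalent. If $\lambda b(\mathcal G)>1$, no sound and complete procedure exists for these libraries.*

**Proof.** The libraries of Section 5.3 satisfy these hypotheses, which gives the second claim.

For the first, let the library be $\varepsilon$-safe, and let $\Lambda$ bound the diameters as before. Applying (3.3) with $x'=0$ in the $k$-view of $i$ gives
$$\|F^k(x)_i\|^2\le\lambda^kv(k)\Lambda^2.$$
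This tends to zero. Choose $R\ge1$ such that $\|F^R(x)_i\|\le\varepsilon/4$ for all networks, vertices and states.

Any state of subsystem $i$ within $\varepsilon/2$ of zero can be reached from $X_0$ by following a true trajectory and perturbing its $R$-th step. Hence no such state is unsafe. For sufficiently small mesh, data-consistent sequences are $\varepsilon$-trajectories. By the Lipschitz bounds, they also stay within $\varepsilon/4$ of a true trajectory for $R$ steps. Thus (T1) and (T2) hold. The other implications are Propositions 4.2 and 3.3. ∎

When $b(\mathcal G)=g(\mathcal G)$, the threshold is therefore the same for ordinary dissipativity. We leave its critical case open, as well as its exact threshold when $b(\mathcal G)<g(\mathcal G)$.

## 6 Case Studies

### 6.1 Networks with Only a Degree Bound

Let $\mathcal G$ contain all graphs of maximum degree at most $\Delta$. The pair $(\Delta-1,1)$ is realizable, so (2.1) gives $b=g=\Delta-1$. A sound and complete procedure for $\lambda$-dissipative libraries exists exactly when
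$$\lambda(\Delta-1)\le1.$$
For example, with three ports it exists at $\lambda=1/2$ and at no larger value.

Here undecidability already holds for *identical* subsystems. Take $m=\Delta-1$ and $L=1$, and keep a single type containing one worker and one source. Ports $1,\dots,\Delta-1$ feed the worker's inputs. The worker's output leaves through port $\Delta$, and the source's output leaves through port $1$.

Dissipativity and Lemma 5.5 apply unchanged. For the unsafe network, use the graph $T_{m,hn}$. Attach each leaf to its parent through the leaf's port $1$, and each other non-root vertex through its port $\Delta$. The workers above the leaves then perform the computation of Section 5.3.

### 6.2 Platoons and Lattices

Classes of subexponential growth have $b=1$. They include paths, rings and subgraphs of $\mathbb Z^d$. For these three examples, Algorithm 1 is complete for every $\lambda\le1$, including the case $\lambda=1$ with no strict dissipation.

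**Running example (cont.).** Let $A$ be the linear network map obtained by removing the saturation. Its $\ell^2$ norm is below $0.85$, and each row of $A^k$ has at most $4k+2$ nonzero entries. The induced maximum norm therefore satisfies $\|A^k\|\le\sqrt{4k+2}\,(0.85)^k$. This bound never exceeds $2.3$, and by the Cauchy–Schwarz inequality its sum over $k\ge0$ is below $34$.

By induction, every $0.01$-trajectory from $X_0$ stays within $0.23+0.34=0.57$ of zero, and the saturation is never active. The library is thus $0.01$-safe, and Algorithm 1 certifies it.

In contrast, consider the conditions of Zaker et al. (2025) with a common storage certificate $\mathbb B$. They imply $\mathbb B(f_\tau(x,d))\le\lambda'\mathbb B(x)+c$ for all inputs $d$, with constants that prevent a passage from the initial set to the unsafe set. The input $d=(1,1)$ makes that passage in one step, so those conditions fail for every data set.

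Restricting the inputs to the outputs of an invariant subsystem set does not help. Feeding the first coordinate into both ports multiplies it by $1.2$ until it saturates. □

### 6.3 Exponential Growth with Branching Number One

The geometric weights $\mu_j=\lambda^{\operatorname{dist}(i,j)}$ are summable when $\lambda g<1$. This may suggest that $g$ determines the threshold, but it does not.

Consider the rooted tree whose vertices at depth $j\ge1$ have two children if $j$ is square-free, and one child otherwise. Let its root have one child, and let $\mathcal G$ consist of its finite subgraphs. The square-free integers have density $6/\pi^2$, so $g\ge2^{6/\pi^2}>1$.

We show that $b=1$. Fix $m\ge2$ and $L$. Choose $r$ with $m^r>2a+1$, where $a=(r+1)L$. The Chinese remainder theorem gives a periodic family of runs of $2a+1$ consecutive depths that are not square-free. Deleting the vertices at the middle depths of these runs leaves components of bounded size.

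Suppose $T_{m,n}$ has an injective $L$-Lipschitz image in the tree, with $n$ large. The image of its top $n-r$ levels cannot lie in one component. So one of those nodes is mapped within distance $L$ of a deleted vertex. Its $m^r$ descendants $r$ levels below are mapped within distance $a$ of that vertex. That ball is a path with only $2a+1$ vertices, a contradiction.

Theorem 5.1(i) therefore applies to this class for every $\lambda\le1$, despite its exponential growth.

## 7 Conclusion

For finite libraries of incrementally dissipative subsystems, on decidable subgraph-closed classes of fixed bounded-degree topologies, robust safety admits a sound and complete data-driven certification procedure exactly when $\lambda b(\mathcal G)\le1$. On that side of the threshold, barrier certificates of finite radius are necessary and sufficient, and subsystem-level samples detect them. On the other side, the obstruction is computational and persists with a perfect model. Two questions remain open: the running time needed below the threshold, and the exact threshold for non-incremental dissipativity.

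## References

Alavi, A., Zamani, M. and Jafarpour, S. (2026). Data-driven compositional safety verification of interconnected monotone systems. arXiv:2609.19396.

Aminzadeh, A., et al. (2024). Compositional safety verification of infinite networks: a data-driven approach. *European Control Conference*.

Apt, K. R. and Kozen, D. C. (1986). Limits for automatic verification of finite-state concurrent systems. *Information Processing Letters* 22.

Arcak, M., Meissen, C. and Packard, A. (2016). *Networks of Dissipative Systems*. Springer.

Asarin, E. and Bouajjani, A. (2001). Perturbed Turing machines and hybrid systems. *IEEE Symposium on Logic in Computer Science*.

Baker, K. A. and Pixley, A. F. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift* 143.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3.

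Benjamini, I. and Schramm, O. (1997). Every graph with a positive Cheeger constant contains a tree with a positive Cheeger constant. *Geometric and Functional Analysis* 7.

Dashkovskiy, S., Mironchenko, A., Schmid, J. and Wirth, F. (2019). Stability of infinitely many interconnected systems. *IFAC-PapersOnLine* 52.

Evans, W. S. and Schulman, L. J. (1999). Signal propagation and noisy circuits. *IEEE Transactions on Information Theory* 45.

Fränzle, M. (1999). Analysis of hybrid systems: an ounce of realism can save an infinity of states. *Computer Science Logic*.

Kawan, C., Mironchenko, A., Swikir, A., Noroozi, N. and Zamani, M. (2021). A Lyapunov-based small-gain theorem for infinite networks. *IEEE Transactions on Automatic Control* 66.

Kellerhals, J., Monod, N. and Rørdam, M. (2013). Non-supramenable groups acting on locally compact spaces. arXiv:1305.5375.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

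Ratschan, S. (2018). Converse theorems for safety and barrier certificates. *IEEE Transactions on Automatic Control* 63.

Samari, B., Abate, A., Girard, A., Zamani, M., Nejati, A. and Lavaei, A. (2026). Data-driven formal methods for complex dynamical systems: a survey. arXiv:2607.27908.

Sly, A. (2010). Computational transition at the uniqueness threshold. *IEEE Symposium on Foundations of Computer Science*.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *ACM Symposium on Theory of Computing*.

Willems, J. C. (1972). Dissipative dynamical systems, part I: general theory. *Archive for Rational Mechanics and Analysis* 45.

Zaker, M., Mironchenko, A., Nejati, A. and Lavaei, A. (2026). Data-driven global stabilization of unknown infinite networks. arXiv:2604.11024.

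Zaker, M., Nejati, A. and Lavaei, A. (2025). Data-driven safety certificates of infinite networks with unknown models and interconnection topologies. arXiv:2507.10979.
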